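\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true, linkcolor=blue]{hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\intset}[1]{[\![#1]\!]}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cid}{\overline C_{\mathrm{ID}}}
\newcommand{\cbfc}{C_{\mathrm{BFC}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\sloppy

\title{Identification Is Complete for\\ Computing Functions via Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter with private randomness sends a message over a classical point-to-point channel. The receiver wants the value of a function of the message, which it selects from a finite class without telling the transmitter. Known capacity results concern special classes. We show that identification governs all classes. Let $N$ be the size of the largest identification code of the channel whose two error probabilities sum to at most $1-\gamma$. Then every code, for every class, can be replaced by a noiseless protocol with $(1+\delta)\log\log (4N)+O(1)$ bits and no shared randomness, with each error probability increased by at most $\eta$. Here $\gamma>0$ and the $O(1)$ term depend only on $\delta,\eta>0$. Nothing is assumed about the alphabets or the memory of the channel, and the resulting rate is optimal. For a discrete memoryless channel of capacity $C$, we show that $n$ uses are equivalent to $nC\pm O(\sqrt n)$ noiseless bits for all classes, up to any fixed additive error. This is a separation theorem for Ahlswede's general model of information transfer. It expresses the computation capacity of Zhu and Frey as $C$ divided by a normalized one-way communication complexity. If a query may have many correct answers, the equivalence can fail by an arbitrarily large factor.
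\end{abstract}

\section{Introduction}

Suppose that a door reader reports the $m$-bit identifier of a badge to a controller over a noisy radio link. The controller may ask whether the badge is a particular one, whether it is on the current revocation list, or to which department it belongs. The reader does not know the question. The natural design has two layers: compress the identifier to a short random sketch from which the questions can be answered, and protect the sketch with an error-correcting code. Can a joint design do better? There is a reason to think that it might. A large part of such a sketch is usually the seed of a hash function, and a noisy channel produces randomness for free.

This situation is an instance of Ahlswede's general model of information transfer \cite{A08}, in which the receiver chooses a partition of the message set and must find the cell containing the message. Shannon's transmission problem and the identification problem of Ahlswede and Dueck \cite{AD89} are two special cases. Zhu and Frey \cite{ZF1} studied partitions into two cells under the name Boolean function computation (BFC), and introduced the computation capacity of a class of functions. For classes defined by a Hamming weight, they found how $m$ scales with the number $n$ of channel uses, and they later determined the capacity within a factor of two \cite{ZF2}. Explicit codes are given in \cite{HYZ}. The converses for these classes follow an idea from \cite{A08}: one mixes the encoders of a BFC code to obtain an identification code, and applies the converse for identification \cite{HV92,Wat22}. The mixtures are tailored to the class.

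The closest general result is the reverse Shannon theorem \cite{BSST}, which simulates $n$ uses of a discrete memoryless channel (DMC) of capacity $C$ with $nC+o(n)$ noiseless bits. It requires shared randomness. Without this resource, the cost of simulation is governed by Wyner's common information, which can be much larger than $C$ \cite{Cuff}. Newman's theorem \cite{New} removes the shared randomness at a price of about $\log\log P$ bits, where $P$ is the number of pairs of a message and a function. This price is often negligible, but not here: for the classes in \cite{ZF1} it is of the same order as $nC$.

Our contribution is a reverse theorem for functions that needs no shared randomness and holds for every classical channel. We determine, to first order, how many noiseless bits are needed to do whatever a channel can do in Ahlswede's model, up to a small additive error. The answer is the double logarithm of the size of its largest identification code (Theorems \ref{thm:ach} and \ref{thm:conv}). In this sense identification is a complete problem. It follows that the two-layer design is asymptotically optimal for \emph{every} class whenever identification has a strong converse at the Shannon capacity. For DMCs we prove this with a remainder of $O(\sqrt n)$ bits (Theorem \ref{thm:sep}). The computation capacity then splits into two factors, one depending only on the channel and the other only on the class.

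We write $\intset{K}=\{1,\dots,K\}$ and $t_+=\max\{t,0\}$. The logarithm $\log$ is binary and $\ln$ is natural. Measures on a finite set are treated as vectors, $\|\cdot\|$ is the $\ell_1$ norm, and inequalities, absolute values and positive parts of vectors are coordinatewise. The letter $c$ denotes an absolute constant that may change between occurrences.

\section{Problem formulation}

A channel $W$ is a Markov kernel between arbitrary measurable spaces $\mc X$ and $\mc Y$. We write $W_x$ for the output distribution of the input $x$, and $QW$ for that of an input distribution $Q$. A block of channel uses is regarded as one channel, so memory and constraints on the codewords are included. The $n$-fold product of a DMC $W$, whose alphabets are finite, is denoted by $W^n$.

\begin{definition}[Computation code]
A \emph{class} $\mc F=(f_j)_{j\in\mc J}$ is a finite indexed family of functions $f_j:\mc M_j\to\mc A$. Here $\mc A$ is a finite set of answers, and each $\mc M_j$ is a nonempty subset of a finite message set $\mc M$. A \emph{code} for $\mc F$ over $W$ consists of distributions $(Q_i)_{i\in\mc M}$ on $\mc X$ and measurable decoders $\phi_j:\mc Y\to\mc A$. Its error probabilities are
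\[
e(i,j):=Q_iW(\{y:\phi_j(y)\neq f_j(i)\}),\qquad j\in\mc J,\ i\in\mc M_j .
\]
A \emph{$b$-bit protocol} is a code over the noiseless channel on $\{0,1\}^b$. The least $b$ for which some $b$-bit protocol has maximal error at most $\lambda$ is denoted by $\CC_\lambda(\mc F)$.
\end{definition}

The number $\CC_\lambda(\mc F)$ is the one-way communication complexity of $\mc F$ \cite{KNR}, with private coins at the transmitter.

\begin{definition}[Noiseless cost]
A code with errors $e'$ \emph{$\eta$-matches} a code for the same class with errors $e$ if $e'(i,j)\le e(i,j)+\eta$ for all $i,j$. The \emph{noiseless cost} $s_\eta(W)$ is the least $b$ such that every code over $W$, for every class, is $\eta$-matched by a $b$-bit protocol. It is infinite if there is no such $b$.
\end{definition}

\subsection{Examples}

\begin{example}[Partitions and Boolean functions]
Ahlswede's model \cite{A08} is the case $\mc M_j=\mc M$. If also $\mc M=\{0,1\}^m$ and $\mc A=\{0,1\}$, we obtain the BFC codes of \cite{ZF1}. Since matching is required for each pair $(i,j)$, it controls false negatives and false positives separately. The simultaneous computation of $k$ Boolean functions, left for future work in \cite{ZF1}, is the case $\mc A=\{0,1\}^k$.
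\end{example}

\begin{example}[Identification]
Let $\mc M=\mc J=\intset{N}$ and $f_j(i)=\mathbf 1_{i=j}$. A code for this class is an identification (ID) code $(Q_i,D_i)_{i\in\intset N}$, where $D_j=\phi_j^{-1}(1)$. We say that it has \emph{gap} $\gamma\in(0,1)$ if there are $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2\le1-\gamma$ such that
\[
Q_iW(D_i)\ge1-\lambda_1\quad\text{for all } i,\qquad Q_iW(D_j)\le\lambda_2\quad\text{for all }i\ne j.
\]
Let $N_\gamma(W)\ge1$ be the supremum of the sizes of such codes, and put
\[
\iota_\gamma(W):=\log\log\big(4N_\gamma(W)\big).
\]
The factor $4$ only ensures that $\iota_\gamma(W)\ge1$.
\end{example}

\subsection{Capacities}

For a sequence of channels $\mathbf W=(W_n)_{n\ge1}$, the \emph{strong converse identification capacity} is
\[
\cid(\mathbf W):=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1n\iota_\gamma(W_n).
\]
It is at least the Shannon capacity of $\mathbf W$, because an ID code for the noiseless channel \cite{AD89} can be concatenated with a transmission code.

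\begin{definition}[Computation capacity \cite{ZF1,ZF2}]
Let $\mc F_m$ be a class on $\{0,1\}^m$ for each $m$, and let $L(R,n)$ be a scaling function. A rate $R\geq0$ is achievable over a DMC $W$ if the following holds for all $\lambda>0$, all $0<R'<R$ and all large $n$: for some $m\ge L(R',n)$, there is a code for $\mc F_m$ over $W^n$ with maximal error at most $\lambda$. The supremum of the achievable rates is denoted by $\cbfc$.
\end{definition}

\section{Main results}

\begin{theorem}[Achievability]\label{thm:ach}
Let $W$ be any channel, let $\eta\in(0,1/4]$, let $r\ge1$ be an integer, and put $\gamma=2^{-16}\eta/r$. Then
\[
s_\eta(W)\le\Big(1+\frac1r\Big)\iota_\gamma(W)+c\log\frac{r\,\iota_\gamma(W)}{\eta}.
\]
\end{theorem}

\begin{theorem}[Converse]\label{thm:conv}
For any channel $W$ and any $\eta\in(0,1/4]$,
\[
s_\eta(W)\ge\iota_{3\eta}(W)-\log\log(8/\eta).
\]
\end{theorem}

Theorem \ref{thm:conv} follows from a standard volume argument. The substance is in Theorem \ref{thm:ach}, whose bound involves neither the alphabets nor the numbers of messages, functions and answers.

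We say that $\mathbf W$ is \emph{equivalent to a noiseless link of rate $C\in[0,\infty)$} if, for all $\eta,\delta>0$ and all large $n$,
\begin{itemize}
\item[(a)] every code over $W_n$ is $\eta$-matched by a protocol with at most $n(C+\delta)$ bits, and
\item[(b)] every protocol with at most $n(C-\delta)$ bits is $\eta$-matched by a code over $W_n$.
\end{itemize}

\begin{corollary}[Completeness of identification]\label{cor:complete}
For every sequence of channels $\mathbf W$,
\begin{equation}\label{eq:complete}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac1n s_\eta(W_n)=\cid(\mathbf W).
\end{equation}
The sequence is equivalent to a noiseless link of rate $C$ if and only if its Shannon capacity and $\cid(\mathbf W)$ both equal $C$.
\end{corollary}

For DMCs we have a sharper statement.

\begin{theorem}[Separation]\label{thm:sep}
For each DMC $W$ of capacity $C$ there is a constant $c_W$ with the following property. Let $n\ge1$, $\eta\in(0,1/4]$ and
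\[
\xi:=c_W\Big(\sqrt{n\log(1/\eta)}+\log(1/\eta)\Big).
\]
Then $s_\eta(W^n)\le nC+\xi$, and every protocol with at most $nC-\xi$ bits is $\eta$-matched by a code over $W^n$. In particular, for every class $\mc F$ and every $\lambda\geq\eta$, a code over $W^n$ with maximal error at most $\lambda$ exists
\[
\text{if}\quad\CC_{\lambda-\eta}(\mc F)\le nC-\xi,\qquad\text{and only if}\quad\CC_{\lambda+\eta}(\mc F)\le nC+\xi .
\]
\end{theorem}

The scaling functions of all three regimes in \cite[Theorem 1]{ZF2} have the form $L(R,n)=g(Rn)$. For this form we obtain a capacity formula.

\begin{corollary}[Computation capacity of every class]\label{cor:cap}
Let $W$ be a DMC of capacity $C>0$, let $(\mc F_m)_m$ be any sequence of classes, and let $L(R,n)=g(Rn)$ with $g$ nondecreasing. Then
\[
\cbfc=\frac C\rho,\qquad\text{where}\quad
\rho:=\lim_{\lambda\downarrow0}\limsup_{t\to\infty}\frac1t\min_{m\ge g(t)}\CC_\lambda(\mc F_m),
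\]
with the conventions $C/0=\infty$ and $C/\infty=0$.
\end{corollary}

The next result helps to evaluate $\rho$. Let $\CC^{\mathrm{pub}}_\lambda$ denote the one-way complexity with unlimited shared randomness. Newman's overhead of $\log\log(|\mc M||\mc J|)$ bits can be reduced to about $\log\log|\mc M|$, however many functions there are.

\begin{corollary}[Removing shared randomness]\label{cor:newman}
Let $\mc F$ be a class on $\{0,1\}^m$, let $\eta\in(0,1/4]$, and put $t=\CC^{\mathrm{pub}}_\lambda(\mc F)+\log(2m)$. Then
\[
\CC_{\lambda+\eta}(\mc F)\le t+2\log t+c\log(1/\eta).
\]
\end{corollary}

\begin{example}[Hamming weight at most $S$]
With shared randomness, the transmitter sends a random hash of $\lceil\log(S/\lambda)\rceil$ bits. The receiver answers $1$ if this is the hash of an element of $f^{-1}(1)$. By Corollary \ref{cor:newman} and Theorem \ref{thm:sep}, $(1+o(1))\log(mS)/C$ uses of a DMC therefore suffice for any fixed error. This meets the converse of \cite[Theorem 3]{ZF2} and removes the factor of two. We give the example only as an illustration, since for this class a suitable noiseless protocol also follows from the one-probe membership scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV}.
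\end{example}

Completeness also has a consequence for identification itself. The resolvability bounds of \cite{Wat22} contain a term $\log\log|\mc X|$, whereas the following statement allows the alphabets to grow at any speed.

\begin{corollary}[Subadditivity]\label{cor:sub}
For sequences $\mathbf W,\mathbf W'$ of channels with finite alphabets, the sequence of product channels satisfies
$\cid(\mathbf W\otimes\mathbf W')\le\cid(\mathbf W)+\cid(\mathbf W')$.
\end{corollary}

Finally, it matters that each query has a unique correct answer. In a \emph{relation}, each pair $(i,j)$ has a set of acceptable answers.

\begin{proposition}[Separation fails for relations]\label{prop:rel}
Consider the binary erasure channel of capacity $C\in(0,1/2]$. There are relations that can be solved with $n$ channel uses and error $o(1)$, but for which every protocol with maximal error below $1/20$ needs at least $\big(\frac13\log\frac1C-o(1)\big)nC$ bits.
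\end{proposition}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Channel & Task & Shared randomness & Noiseless bits, to first order\\
\midrule
DMC & reproduce the output & yes & $nC$ \cite{BSST}\\
DMC & reproduce the output & no & given by Wyner's common information \cite{Cuff}\\
DMC & one class of functions & no & at most $nC+\log\log(|\mc M||\mc J|)$ \cite{BSST,New}\\
\midrule
DMC & all classes of functions & no & $nC$ (Theorem \ref{thm:sep})\\
arbitrary & all classes of functions & no & $n\cid$ (Corollary \ref{cor:complete})\\
erasure & all relations & no & at least $\frac13nC\log\frac1C$ (Proposition \ref{prop:rel})\\
\bottomrule
\end{tabular}
\caption{The cost of replacing $n$ channel uses, with a small additive error.}
\label{table}
\end{table}

Table \ref{table} compares these results with earlier ones. We add some remarks.
\begin{itemize}
\item The ID codes in the proof of Theorem \ref{thm:ach} are obtained by mixing the encoders of the given code. Thus the converse method of \cite{A08,ZF1} gives the right first-order bound over a DMC for every class, once the mixtures may depend on the code.
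\item Our protocols are not explicit, and they need not preserve zero error or one-sided error. Corollary \ref{cor:cap} removes the channel from the problem. Evaluating $\rho$ for a given class remains a question about noiseless protocols.
\item Theorem \ref{thm:ach} does not extend to quantum channels. By a volume bound, $n$ noiseless qubits have $\iota_\gamma\le2n+O(1)$ for fixed $\gamma$. Yet they can compute partial Boolean functions whose classical one-way complexity is exponential in $n$ \cite{GKKRW}.
\end{itemize}

\section{Proof of achievability}

The proof of Theorem \ref{thm:ach} has two parts. The first produces a protocol whenever the output distributions split into a few layers, where a layer may have either many elements or tall elements, but not both.

\begin{proposition}[Sampling the output alphabet]\label{prop:sample}
Let $W$ have finite alphabets, let $\eta\in(0,1/4]$, $r\ge0$ and $T\ge2$, and let $q$ be a distribution on $\mc Y$. Suppose that finite nonempty sets $\mc G_0,\dots,\mc G_r\subset\mathbb R^{\mc Y}$ and numbers $B_0,\dots,B_r>0$ satisfy:
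\begin{itemize}
\item[(i)] $\|g\|\le2$ and $|g|\le B_sq$ for all $s$ and all $g\in\mc G_s$;
\item[(ii)] $B_s\ln(2|\mc G_s|)\le T$ for all $s$;
\item[(iii)] every $W_x$ is within $\ell_1$ distance $\eta/8$ of an element of $\mc G_0+\dots+\mc G_r$.
\end{itemize}
Then $s_\eta(W)\le\log T+2\log\log T+c\log((r+1)/\eta)$.
\end{proposition}

The proof is in Appendix \ref{app:sample}. It adapts the sampling method of Bourgain, Lindenstrauss and Milman \cite{BLM} and of Talagrand \cite{Tal} for embedding subspaces of $L_1$ into $\ell_1^K$. A related additive-error embedding, for finite sets with a common envelope, appears in \cite{Esk}.

The second and main part shows that such layers exist whenever the channel has no large ID code. In \cite{BLM}, covering estimates of a similar form come from the dimension of a subspace and a change of density. We have no bound on any dimension, and derive them by constructing ID codes.

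\textbf{Reduction to finite alphabets.} We may assume $N_\gamma(W)<\infty$. Given a code $(Q_i),(\phi_j)$ over $W$, let $W'$ be the channel from $\mc M$ to $\mc A^{\mc J}$ that maps $i$ to $(\phi_j(Y))_{j\in\mc J}$, where $Y\sim Q_iW$. Sending $i$ and reading coordinate $j$ is a code over $W'$ with the same errors. An ID code for $W'$ gives one for $W$ with the same errors, by mixing the $Q_i$ and taking preimages of the decoding sets. Hence $N_\gamma(W')\le N_\gamma(W)$. The bound in Theorem \ref{thm:ach} increases with $N_\gamma$, so it suffices to prove the theorem for finite alphabets.

For the rest of this section $W$ has finite alphabets, and
\[
N:=N_\gamma(W),\qquad\Lambda:=\gamma^{-2}\ln(N/\gamma)>1 .
\]

\textbf{Construction of ID codes.} For a vector $\nu\ge0$ on $\mc Y$, define
\[
\Delta_\nu(x,x'):=\big\|(|W_x-W_{x'}|-\nu)_+\big\| .
\]
This is the mass of the part of $|W_x-W_{x'}|$ that lies above $\nu$. We call a distribution $\pi$ on $\mc X$ \emph{$(\beta,\tau)$-concentrated} if, for $X\sim\pi$,
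\begin{equation}\label{eq:conc}
\ln\E\,e^{\theta(W_X(D)-\pi W(D))}\le\theta\tau+\beta\theta^2/8\qquad\text{for all }D\subseteq\mc Y,\ \theta\ge0 .
\end{equation}

\begin{lemma}\label{lem:stack}
Let $\beta>0$ and $\tau\ge\gamma$. There is a vector $\nu\ge0$ with $\|\nu\|\le2\beta\Lambda$ such that
\begin{equation}\label{eq:stack}
\E\,\Delta_\nu(X,X')\le32\tau
\end{equation}
whenever $X,X'$ are independent with the same $(\beta,\tau)$-concentrated distribution. If $\beta\Lambda\le1$, one can take $\nu=0$.
\end{lemma}

\begin{IEEEproof}
Start with $\nu_0=0$. At step $t$, if some $(\beta,\tau)$-concentrated distribution $\pi_t$ violates \eqref{eq:stack} for $\nu_{t-1}$, put $\nu_t=\nu_{t-1}+2\pi_tW$. Otherwise stop. It suffices to show that fewer than $\beta\Lambda$ steps are completed. Suppose that $k\ge\beta\Lambda$ steps are completed. We will construct an ID code of size $N+1$ with gap $\gamma$.

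Let $X_t,X_t'\sim\pi_t$, $t\in\intset k$, all be independent. Put $Z_t=W_{X_t}-W_{X_t'}$ and $S_t=Z_1+\dots+Z_t$, with $S_0=0$. For real numbers $s$ and $z$,
\[
\tfrac12(|s+z|+|s-z|)=|s|+(|z|-|s|)_+ .
\]
The vector $Z_t$ is symmetric and independent of $S_{t-1}$, and $\E|S_{t-1}|\le\nu_{t-1}$. The function $s\mapsto(|z|-s)_+$ is convex and nonincreasing. Hence Jensen's inequality gives
\[
\E\|S_t\|-\E\|S_{t-1}\|=\E\big\|(|Z_t|-|S_{t-1}|)_+\big\|\ge\E\big\|(|Z_t|-\nu_{t-1})_+\big\|>32\tau .
\]
Consider the random output distribution $F=\frac1k\sum_tW_{X_t}$ and its mean $G=\E F$. Since $S_k/k$ is the difference of two copies of $F$, we have $\E\|F-G\|>16\tau$.

Let $D_F=\{y:F(y)>G(y)\}$. The variable $F(D_F)-G(D_F)=\frac12\|F-G\|$ lies in $[0,1]$ and has mean greater than $8\tau$. It is therefore at least $4\tau$ with probability at least $4\tau$. On this event $G(D_F)\in[0,1-4\tau]$, a range covered by at most $1/\tau$ intervals $[u,u+\tau]$ with $u\geq0$. So for some $u\ge0$ the event
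\[
\mc E:=\{F(D_F)\ge u+4\tau,\ \ G(D_F)\le u+\tau\}
\]
has probability at least $4\tau^2$.

On the other hand, fix any $D\subseteq\mc Y$. By \eqref{eq:conc} and the Chernoff bound with $\theta=4\tau/\beta$,
\begin{equation}\label{eq:chernoff}
\Pr\{F(D)>G(D)+2\tau\}\le e^{-2k\tau^2/\beta}\le e^{-2\Lambda\gamma^2}=\gamma^2/N^2 .
\end{equation}

Draw $F_1,\dots,F_{N+1}$ independently from the law of $F$ conditioned on $\mc E$, and put $D_i=D_{F_i}$. For $i\ne j$, condition on $F_j$ and apply \eqref{eq:chernoff} to $D_j$. This gives
\[
\Pr\{F_i(D_j)>u+3\tau\}\le\frac{\gamma^2}{4\tau^2N^2}\le\frac1{4N^2}.
\]
There are at most $2N^2$ ordered pairs. Thus for some outcome, $F_i(D_i)\ge u+4\tau$ for all $i$ and $F_i(D_j)\le u+3\tau$ for all $i\ne j$. Each $F_i$ is the output of an input distribution. We have obtained an ID code of size $N+1$ with gap $\tau\ge\gamma$, which contradicts the definition of $N$.
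\end{IEEEproof}

\textbf{Finding concentrated distributions.} By Hoeffding's lemma, every distribution is $(1,\gamma)$-concentrated. Apply Lemma \ref{lem:stack} with these parameters, and use \eqref{eq:stack} for the uniform distributions on pairs of inputs. We get a vector $\nu^*\ge0$ with
\begin{equation}\label{eq:top}
\|\nu^*\|\le2\Lambda,\qquad\Delta_{\nu^*}(x,x')\le64\gamma\quad\text{for all }x,x'.
\end{equation}
Fix an input $x_*$. Define a channel $\tilde W$ by $\tilde W_x=\min\{W_x,W_{x_*}+\nu^*\}$ on $\mc Y$, with the remaining mass placed on a new symbol. By \eqref{eq:top},
\begin{equation}\label{eq:trunc}
\tilde W_x(D)\le W_x(D)\le\tilde W_x(D)+64\gamma\qquad\text{for all }D\subseteq\mc Y .
\end{equation}
All the distributions $\tilde W_x$ lie below one measure of mass at most $2\Lambda+2$. Hence, for every input distribution $\pi$, the mutual information $I(\pi)$ across $\tilde W$ satisfies
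\[
I(\pi)\le J:=\ln(2\Lambda+2).
\]
In this section mutual information, entropy $H$ and divergence $\KL$ are measured in nats.

The next lemma uses two known ideas. One is the description of strong data processing inequalities by supporting hyperplanes \cite{AGKN}. The other is the passage from an entropy inequality to concentration \cite{BG}.

\begin{lemma}\label{lem:extract}
Let $\beta\in(0,1]$ and $P\subseteq\mc X$ with $\ln|P|>4J/\beta$. Then there is a $(\beta,64\gamma)$-concentrated distribution $\pi$ on $P$ with $\max_x\pi(x)\le1/2$.
\end{lemma}

\begin{IEEEproof}
Let $\pi$ minimize $\Phi:=I-\beta H$ over the distributions on $P$. Comparison with the uniform distribution gives $H(\pi)\ge\ln|P|-J/\beta$. If $\pi$ had an atom larger than $1/2$, then $H(\pi)\le\ln2+\frac12\ln|P|$. This would imply $\ln|P|\le2J/\beta+2\ln2\le4J/\beta$, which is excluded.

On the support of $\pi$, put $w(x)=\KL(\tilde W_x\|\pi\tilde W)+\beta\ln\pi(x)$. Every distribution $\pi'$ on this support satisfies the identity
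\begin{equation}\label{eq:phi}
\Phi(\pi')=\sum_x\pi'(x)w(x)-\KL(\pi'\tilde W\|\pi\tilde W)+\beta\,\KL(\pi'\|\pi).
\end{equation}
The vector $\pi+t(\pi'-\pi)$ is a distribution for small $t$ of either sign, and for it both divergences in \eqref{eq:phi} are $O(t^2)$. Since $\pi$ is a minimizer, the term linear in $t$ vanishes. That is, $\sum_x\pi'(x)w(x)=\sum_x\pi(x)w(x)=\Phi(\pi)$. Now \eqref{eq:phi} and $\Phi(\pi')\ge\Phi(\pi)$ give
\[
\KL(\pi'\tilde W\|\pi\tilde W)\le\beta\,\KL(\pi'\|\pi).
\]
Fix $D\subseteq\mc Y$. By Pinsker's inequality the left side is at least $2(\pi'\tilde W(D)-\pi\tilde W(D))^2$. The Gibbs variational principle then yields, for $X\sim\pi$,
\begin{align*}
\ln\E\,e^{\theta(\tilde W_X(D)-\pi\tilde W(D))}
&=\max_{\pi'}\big\{\theta(\pi'\tilde W(D)-\pi\tilde W(D))-\KL(\pi'\|\pi)\big\}\\
&\le\max_{t\in\mathbb R}\{\theta t-2t^2/\beta\}=\beta\theta^2/8 .
\end{align*}
Together with \eqref{eq:trunc}, this is \eqref{eq:conc} with $\tau=64\gamma$.
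\end{IEEEproof}

The two lemmas combine into a covering statement at every scale.

\begin{lemma}\label{lem:net}
For each $\beta\in(0,1]$ there are a vector $\nu\ge0$, a set $P\subseteq\mc X$ and a map $p:\mc X\to P$ such that
\[
\|\nu\|\le2\beta\Lambda,\qquad\ln|P|\le4J/\beta,\qquad\Delta_\nu(x,p(x))\le2^{12}\gamma\quad\text{for all }x.
\]
If $\beta\Lambda\le1$, one can take $\nu=0$.
\end{lemma}

\begin{IEEEproof}
Take $\nu$ from Lemma \ref{lem:stack} with $\tau=64\gamma$. Let $P$ be a maximal set whose distinct elements satisfy $\Delta_\nu(x,x')>64\tau=2^{12}\gamma$. Maximality provides the map $p$. Suppose that $\ln|P|>4J/\beta$, and let $X,X'$ be independent with the distribution from Lemma \ref{lem:extract}. They differ with probability at least $1/2$, so $\E\Delta_\nu(X,X')>32\tau$. This contradicts \eqref{eq:stack}.
\end{IEEEproof}

\textbf{Construction of the layers.} For $s=0,\dots,r-1$, apply Lemma \ref{lem:net} with $\beta=\Lambda^{s/r-1}$, and call the result $(\nu_s,P_s,p_s)$. For $s=r$, take $\nu_r=\nu^*$ and $p_r\equiv x_*$. Then $\nu_0=0$, and for $s\in\intset r$,
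\[
\|\nu_s\|\le2\Lambda^{s/r},\qquad\ln|P_{s-1}|\le4J\Lambda^{1-(s-1)/r}.
\]
For $s\in\intset r$ and $u\in P_{s-1}$, let $g_{s,u}$ be the vector $W_u-W_{p_s(u)}$ with each coordinate $y$ clipped to $[-\nu_s(y),\nu_s(y)]$. Then $\|g_{s,u}\|\le2$, and the clipping changes the vector by $\Delta_{\nu_s}(u,p_s(u))\le2^{12}\gamma$ in norm. Set
\[
\mc G_0=\{W_{x_*}\},\qquad\mc G_s=\{g_{s,u}:u\in P_{s-1}\}.
\]
Given $x$, let $u_0=p_0(x)$ and $u_s=p_s(u_{s-1})$, so that $u_r=x_*$. We have
\[
W_x=(W_x-W_{u_0})+W_{x_*}+\sum_{s=1}^r(W_{u_{s-1}}-W_{u_s}).
\]
The first term has norm at most $2^{12}\gamma$, because $\nu_0=0$. Hence $W_x$ is within $(r+1)2^{12}\gamma\le\eta/8$ of $\mc G_0+\dots+\mc G_r$. This is condition (iii) of Proposition \ref{prop:sample}.

Put $q_0=W_{x_*}$, and for $s\in\intset r$ choose a distribution $q_s$ with $\nu_s\le2\Lambda^{s/r}q_s$. Let $q$ be the average of $q_0,\dots,q_r$. Conditions (i) and (ii) hold with
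\[
B_s=2(r+1)\Lambda^{s/r},\qquad T=10(r+1)J\Lambda^{1+1/r}.
\]
Finally, $\ln(N/\gamma)\le\gamma^{-1}\log(4N)$, so $\log\Lambda\le\iota_\gamma(W)+3\log(1/\gamma)$. Substituting this and $\gamma=2^{-16}\eta/r$ into the bound of Proposition \ref{prop:sample} proves Theorem \ref{thm:ach}.

\section{Proof of the converse}

Let $b=s_\eta(W)<\infty$, and take an ID code for $W$ of size $N$ and gap $3\eta$. It is $\eta$-matched by a $b$-bit protocol, which is an ID code with gap $\eta$. The $N$ encoders of the protocol are probability vectors in $\mathbb R^{2^b}$ at pairwise $\ell_1$ distance at least $2\eta$. The open balls of radius $\eta$ around them are disjoint and lie in the ball of radius $1+\eta$ around the origin. Comparing volumes gives $N\le(1+1/\eta)^{2^b}$. Therefore $\log(4N)\le2^b\log(8/\eta)$, which proves Theorem \ref{thm:conv}.

\section{Proof of the separation theorem and the corollaries}

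\begin{IEEEproof}[Proof of Theorem \ref{thm:sep}]
Let $q^*$ be the capacity-achieving output distribution. The divergence of each row of $W$ from $q^*$ is at most $C$ bits \cite[Theorem 4.5.1]{Gal}. The numbers $\log(W_x(y)/q^*(y))$ with $W_x(y)>0$ lie in an interval of some finite length $w\ge1$. Put
\[
q=(q^*)^{\otimes n},\qquad t=w\sqrt{n\ln(8/\eta)},\qquad B_0=2^{nC+t}.
\]
For $x\in\mc X^n$ and $Y\sim W^n_x$, the variable $\log(W^n_x(Y)/q(Y))$ is a sum of $n$ independent terms, each of mean at most $C$. Hoeffding's inequality gives
\[
\big\|W^n_x-\min\{W^n_x,B_0q\}\big\|\le\Pr\{W^n_x(Y)>B_0q(Y)\}\le\eta/8 .
\]
Apply Proposition \ref{prop:sample} with $r=0$, $\mc G_0=\{\min\{W^n_x,B_0q\}:x\in\mc X^n\}$ and $T=2+B_0\ln(2|\mc X|^n)$. This gives $s_\eta(W^n)\le nC+\xi$ for a suitable $c_W$.

For the other direction, let $X$ be i.i.d.\ with a capacity-achieving distribution, and let $Y$ be the output. By Feinstein's lemma \cite{Fei}, there is a transmission code with $2^b$ codewords and maximal error at most
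\[
\Pr\{\log(W^n_X(Y)/q(Y))\le nC-t\}+2^{b-nC+t}.
\]
By Hoeffding's inequality, this is at most $\eta$ if $b\le nC-t-\log(2/\eta)$. Sending the $b$ bits of a protocol with this code increases each error by at most $\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:complete}]
Theorem \ref{thm:conv} gives the inequality ``$\ge$'' in \eqref{eq:complete}. By Theorem \ref{thm:ach}, $\limsup_n s_\eta(W_n)/n\le(1+1/r)\cid(\mathbf W)$ for all $\eta$ and $r$, which gives ``$\le$''. Hence condition (a) is equivalent to $\cid(\mathbf W)\le C$.

Condition (b) holds if and only if the Shannon capacity is at least $C$. For one direction, concatenate the protocol with a transmission code. For the other, apply (b) to the class consisting of the identity function. Since the Shannon capacity is at most $\cid(\mathbf W)$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:cap}]
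Let $k_\lambda(t)=\min_{m\ge g(t)}\CC_\lambda(\mc F_m)$ and $\rho_\lambda=\limsup_tk_\lambda(t)/t$. Then $\rho_\lambda\uparrow\rho$ as $\lambda\downarrow0$. Since $k_\lambda$ is nondecreasing, $\limsup_nk_\lambda(R'n)/n=R'\rho_\lambda$ for every $R'>0$. It suffices to consider $\lambda\le1/4$, and we use Theorem \ref{thm:sep} with $\eta=\lambda/2$.

If $R'\rho<C$, then $k_{\lambda/2}(R'n)\le nC-\xi$ for all large $n$, so the required codes exist. Conversely, suppose that $R$ is achievable and $0<R'<R$. Then $k_{3\lambda/2}(R'n)\le nC+\xi$ for all large $n$. Hence $R'\rho_{3\lambda/2}\le C$ for all $\lambda$, and $R'\rho\le C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:newman}]
A $b$-bit protocol with shared randomness is a random choice $\Omega$ among finitely many deterministic protocols. Let $W$ map the message $i$ to the pair formed by $\Omega$ and the transmitted string. The protocol is then a code over $W$. Moreover $W_i\le2^bq$, where $q$ is the product of the law of $\Omega$ and the uniform distribution on $\{0,1\}^b$. Apply Proposition \ref{prop:sample} with $r=0$, $\mc G_0=\{W_i:i\in\{0,1\}^m\}$, $B_0=2^b$ and $T=2m\cdot2^b$.
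\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:sub}]
By \eqref{eq:complete}, it suffices to show $s_{2\eta}(W\otimes W')\le s_\eta(W)+s_\eta(W')$. Let $(Q_i),(\phi_j)$ be a code over $W\otimes W'$. Form a new class with messages $(i,x)$ and indices $(j,y')$, in which the correct answer is $f_j(i)$. Sending $x$ and decoding with $\phi_j(\cdot,y')$ is a code for this class over $W$. Take a protocol with $s_\eta(W)$ bits that $\eta$-matches it.

Now let the transmitter draw $(x,x')\sim Q_i$, run this protocol on $(i,x)$, and send $x'$ over $W'$. Given $(i,x,x')$, the output $y'$ is independent of both the output of $W$ and the string sent by the protocol. Averaging over $(x,x',y')$ shows that each $e(i,j)$ grows by at most $\eta$. Then replace $W'$ in the same way.
\end{IEEEproof}

\appendices

\section{Proof of Proposition \ref{prop:sample}}\label{app:sample}

Set
\[
B=2(r+1)T,\qquad a_0=\lceil4B/\eta\rceil,\qquad\kappa=\frac{\eta}{24(r+1)(2+\ln a_0)},\qquad K=\lceil T/\kappa^2\rceil .
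\]
Let $Y_1,\dots,Y_K\sim q$ and uniform signs $\sigma_1,\dots,\sigma_K$ all be independent. For a bounded set $\mc H$ of real functions on the support of $q$, write
\[
\hat\E h=\frac1K\sum_{l=1}^Kh(Y_l),\qquad\Rad(\mc H)=\E\sup_{h\in\mc H}\frac1K\sum_{l=1}^K\sigma_lh(Y_l).
\]
By its definition, $\Rad$ is additive under sums of sets, is unchanged by taking convex hulls, and satisfies $\Rad(t\mc H)=|t|\Rad(\mc H)$. We use two standard facts \cite[Lemmas 26.2 and 26.9]{SSBD}.
\begin{itemize}
\item \emph{Symmetrization:} $\E\sup_{h\in\mc H}(\hat\E h-\E_qh)$ and $\E\sup_{h\in\mc H}(\E_qh-\hat\E h)$ are both at most $2\Rad(\mc H)$.
\item \emph{Contraction:} if $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $\Rad(\{\varphi\circ h:h\in\mc H\})\le\Rad(\mc H)$.
\end{itemize}
As in \cite{KP}, contraction and the identity $\max\{h,h'\}=\frac12(h+h'+|h-h'|)$ imply
\begin{equation}\label{eq:max}
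\Rad(\{\max\{h,h'\}:h\in\mc H,\ h'\in\mc H'\})\le\Rad(\mc H)+\Rad(\mc H').
\end{equation}

\textbf{Step 1: choosing the sample.} Let $\mc H_s=\{g/q:g\in\mc G_s\}\cup\{0\}$. Each $h\in\mc H_s$ satisfies $|h|\le B_s$ and $\E_qh^2\le2B_s$. Take $\theta=\kappa/B_s$. Since $\cosh t\le1+t^2$ for $|t|\le1$,
\[
\E\exp\Big(\theta\sum_l\sigma_lh(Y_l)\Big)\le\exp(2K\theta^2B_s).
\]
Summing over $h\in\mc H_s$ and using Jensen's inequality, we get
\[
\Rad(\mc H_s)\le\frac{\ln|\mc H_s|}{K\theta}+2\theta B_s\le\frac T{K\kappa}+2\kappa\le3\kappa .
\]
Let $\mc H=\{h_+:h\in\mc H_0+\dots+\mc H_r\}$. Then $0\in\mc H$ and $\Rad(\mc H)\le3(r+1)\kappa$. The functions in $\mc H$ take values in $[0,B]$, since $B_s\le T/\ln2$. Taking the positive part does not increase the distance to a nonnegative vector. So by (iii), each $x$ has an $h_x\in\mc H$ with
\begin{equation}\label{eq:hx}
\|W_x-h_xq\|\le\eta/8 .
\end{equation}
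Define
\[
\mc U=\Big\{\max_{a\in\intset{a_0}}u_a\ :\ u_a\in a^{-1}\conv(\mc H)\text{ for each }a\Big\}.
\]
By \eqref{eq:max}, $\Rad(\mc U)\le(1+\ln a_0)\Rad(\mc H)$. Consider the nonnegative random variables
\[
\alpha_1=\sup_{h\in\mc H}(\hat\E h-\E_qh),\qquad\alpha_2=\sup_{u\in\mc U}(\E_qu-\hat\E u).
\]
Symmetrization gives $\E(\alpha_1+\alpha_2)\le6(2+\ln a_0)(r+1)\kappa=\eta/4$. Fix a sample $y_1,\dots,y_K$ with $\alpha_1+\alpha_2\le\eta/4$.

By \eqref{eq:hx}, $\hat\E h_x\le1+\eta/8+\alpha_1$ for every $x$. Hence there is a channel $V$ from $\mc X$ to $\intset K$ with
\begin{equation}\label{eq:V}
V_x(l)\ge\frac{h_x(y_l)}{K(1+\eta/8+\alpha_1)}\qquad\text{for all }x,l.
\end{equation}

\textbf{Step 2: comparing guessing probabilities.} Let $\mc A$ be any finite set and $\mu$ any distribution on $\mc A\times\mc X$. The optimal probability of guessing the first coordinate from the output of $W$ is
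\[
P_{\mathrm g}(\mu,W)=\sum_y\max_a\sum_x\mu(a,x)W_x(y).
\]
Number the elements of $\mc A$ as $1,2,\dots$ in order of decreasing probability, so that $\sum_x\mu(a,x)\le1/a$. Put $u_a=\sum_x\mu(a,x)h_x$, with $u_a=0$ for $a>|\mc A|$. Since $0\in\mc H$, we have $u_a\in a^{-1}\conv(\mc H)$. Thus $u:=\max_{a\le a_0}u_a$ belongs to $\mc U$, and $u_a\le B/a_0\le\eta/4$ for $a>a_0$. Using \eqref{eq:hx}, the definition of $\alpha_2$, and \eqref{eq:V}, we obtain
\begin{align}
P_{\mathrm g}(\mu,W)&\le\E_q\max_au_a+\eta/8\le\E_qu+3\eta/8\le\hat\E u+\alpha_2+3\eta/8\nonumber\\
&\le(1+\eta/8+\alpha_1)P_{\mathrm g}(\mu,V)+\alpha_2+3\eta/8\nonumber\\
&\le P_{\mathrm g}(\mu,V)+3\eta/4 .\label{eq:guess}
\end{align}

\textbf{Step 3: the decoders.} The old decoders may behave badly on the sample, so we do not reuse them. We find new ones by a minimax argument, as in the comparison of statistical experiments \cite{LeCam}. Fix a code over $W$ and an index $j$. For a prior $p$ on $\mc M_j$, apply \eqref{eq:guess} to $\mu(a,x)=\sum_{i:f_j(i)=a}p(i)Q_i(x)$. This shows that some channel $\psi$ from $\intset K$ to $\mc A$ satisfies
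\[
\sum_ip(i)\Big[\sum_lQ_iV(l)\,\psi(f_j(i)|l)-\big(1-e(i,j)\big)\Big]\ge-\frac{3\eta}4 .
\]
The left side is affine in $p$ and in $\psi$, and both range over compact convex sets. By the minimax theorem, a single $\psi_j$ makes the bracket at least $-3\eta/4$ for every $i\in\mc M_j$.

The transmitter draws $l\sim Q_iV$. It sends $l$ together with an independent uniform number $v\in\intset{v_0}$, where $v_0=\lceil4/\eta\rceil$. Given $l$, the decoder for $j$ assigns the answer $a$ to $\lfloor v_0\psi_j(a|l)\rfloor$ values of $v$, and assigns the remaining values arbitrarily. This deterministic decoder outputs each $a$ with probability at least $\psi_j(a|l)-\eta/4$. The protocol therefore $\eta$-matches the code. Its length is
\[
\lceil\log(Kv_0)\rceil\le\log T+2\log\log T+c\log((r+1)/\eta),
\]
which completes the proof.

\section{Proof of Proposition \ref{prop:rel}}

Let $n$ be large and $t=\lfloor Cn-n^{2/3}\rfloor$. The message is $x\in\{0,1\}^n$. A query is a family $\mc B$ of at most $\binom nt/n$ forbidden $t$-subsets of $\intset n$. An acceptable answer is a $t$-subset $A\notin\mc B$ together with the restriction of $x$ to $A$.

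Over the erasure channel, send $x$ without coding. With probability $1-o(1)$, at least $t$ positions are not erased. A random $t$-subset of these positions is uniform among all $t$-subsets of $\intset n$, so it is forbidden with probability at most $1/n$. Hence a decoder that outputs any allowed set of $t$ unerased positions, with their values, has error $o(1)$.

Now take a $b$-bit protocol. Let the message $X$ be uniform, and let $Z$ be the transmitted string. Call $z$ \emph{heavy} if $\Pr\{Z=z\}\ge2^{-b-1}$. Then $Z$ is heavy with probability at least $1/2$. Given a heavy $z$, each value of $X$ has probability at most $2^{b+1-n}$, so $X$ has entropy at least $n-b-1$ bits.

Let $E_z$ be the set of coordinates that can be guessed with probability at least $9/10$ given $Z=z$. Each such coordinate has entropy below $1/2$ bit. By subadditivity of entropy, $|E_z|\le2b+2$ for heavy $z$. Let $\mc B$ consist of all $t$-subsets of the sets $E_z$ with $z$ heavy, so that $|\mc B|\le2^{3b+2}$.

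Suppose that $2^{3b+2}\le\binom nt/n$. Then $\mc B$ is a valid query. For this query and a heavy $z$, every allowed set contains a coordinate outside $E_z$, so the decoder errs with conditional probability at least $1/10$. The average error is then at least $1/20$. A protocol with smaller maximal error must therefore satisfy
\[
3b+2>\log\binom nt-\log n\ge t\log\frac nt-\log n=nC\log\frac1C-o(n).
\]

\begin{thebibliography}{99}

\bibitem{A08} R. Ahlswede, ``General theory of information transfer: Updated,'' \emph{Discrete Appl. Math.}, vol. 156, no. 9, pp. 1348--1388, 2008.

\bibitem{AD89} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 15--29, 1989.

\bibitem{ZF1} J. Zhu and M. Frey, ``Beyond identification: Computing Boolean functions via channels,'' arXiv:2601.12640, 2026.

\bibitem{ZF2} J. Zhu and M. Frey, ``Capacity regimes for Boolean function computation via channels,'' arXiv:2608.10816, 2026.

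\bibitem{HYZ} Y. He, G. Yu, and J. Zhu, ``Task-oriented Boolean function computation: Practical code constructions,'' arXiv:2610.01228, 2026.

\bibitem{HV92} T. S. Han and S. Verd\'u, ``New results in the theory of identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, no. 1, pp. 14--25, 1992.

\bibitem{Wat22} S. Watanabe, ``Minimax converse for identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 1, pp. 25--34, 2022.

\bibitem{BSST} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 10, pp. 2637--2655, 2002.

\bibitem{Cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, pp. 7071--7096, 2013.

\bibitem{New} I. Newman, ``Private vs. common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol. 39, no. 2, pp. 67--71, 1991.

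\bibitem{KNR} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, vol. 8, pp. 21--49, 1999.

\bibitem{BMRV} H. Buhrman, P. B. Miltersen, J. Radhakrishnan, and S. Venkatesh, ``Are bitvectors optimal?'' \emph{SIAM J. Comput.}, vol. 31, no. 6, pp. 1723--1744, 2002.

\bibitem{GKKRW} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf, ``Exponential separations for one-way quantum communication complexity, with applications to cryptography,'' in \emph{Proc. 39th ACM STOC}, 2007, pp. 516--525.

\bibitem{BLM} J. Bourgain, J. Lindenstrauss, and V. Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Math.}, vol. 162, pp. 73--141, 1989.

\bibitem{Tal} M. Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' \emph{Proc. Amer. Math. Soc.}, vol. 108, no. 2, pp. 363--369, 1990.

\bibitem{Esk} A. Eskenazis, ``$\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$,'' arXiv:2109.06602, 2021.

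\bibitem{AGKN} V. Anantharam, A. Gohari, S. Kamath, and C. Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133, 2013.

\bibitem{BG} S. G. Bobkov and F. G\"otze, ``Exponential integrability and transportation cost related to logarithmic Sobolev inequalities,'' \emph{J. Funct. Anal.}, vol. 163, no. 1, pp. 1--28, 1999.

\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{Fei} A. Feinstein, ``A new basic theorem of information theory,'' \emph{IRE Trans. Inf. Theory}, vol. 4, no. 4, pp. 2--22, 1954.

\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge Univ. Press, 2014.

\bibitem{KP} V. Koltchinskii and D. Panchenko, ``Empirical margin distributions and bounding the generalization error of combined classifiers,'' \emph{Ann. Statist.}, vol. 30, no. 1, pp. 1--50, 2002.

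\bibitem{LeCam} L. Le Cam, ``Sufficiency and approximate sufficiency,'' \emph{Ann. Math. Statist.}, vol. 35, no. 4, pp. 1419--1455, 1964.

\end{thebibliography}

\end{document}
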